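# The Exact Price of Holding-Back in Ramp Metering With Time-Varying Split Ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*—The linear relaxation of the Cell Transmission Model (CTM) may hold back mainline vehicles, which ramp meters cannot do. This is known to be harmless when off-ramp split ratios are constant. This paper treats prescribed, time-varying split ratios. We minimize total time spent on a single freeway without capacity drop, under the usual assumption that on-ramps are never blocked. We give an explicit factor, depending only on the split ratios and the horizon, within which the metering rates of the relaxation are optimal for the true model. The factor equals one exactly when the split ratios obey a simple bound on their growth. Under that bound the smoothed CTM also has a convex objective, so its stationary points are globally optimal up to an explicit smoothing error. We then fix any smooth piecewise polynomial profile of split ratios and consider all freeways and demands with that profile. As the time grid is refined, the factor converges to the worst-case gap of the relaxation. If this limit exceeds one, guaranteeing any smaller factor is strongly NP-hard. Hence, unless P = NP, no polynomial-time method for removing holding-back has a better asymptotic worst-case guarantee than the relaxation itself.**

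***Index Terms*—Cell transmission model, ramp metering, flow holding-back, smooth approximation, hardness of approximation.**

## I. Introduction

Ramp metering limits the flow that on-ramps send onto a freeway, so that mainline queues do not obstruct its off-ramps. Optimization-based metering is commonly built on the Cell Transmission Model (CTM) [1], [2], in which each flow equals the minimum of a demand and a supply. Replacing this equality by inequalities gives a linear program (LP) [3]. The LP may stop vehicles that have free road ahead. This is the flow holding-back problem.

Earlier work responds to it in three ways. The first keeps the minimum, either through binary variables [4] or through smoothing. Gu, Wu, Teo, Wu and Wang [5] smooth the 'min' operators and compute gradients from a co-state system. Their aim is a method that is exact, efficient and free of special assumptions. Their convergence theorem concerns global minimizers of the smoothed problem, and does not say when these can be found.

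The second adds mainline actuators, such as variable speed limits, which implement the holding-back [6]–[8]. This is no longer ramp metering alone.

The third shows that holding-back gains nothing. Gomes and Horowitz did so for specially weighted objectives [9], and then for travel time with constant split ratios and unblocked on-ramps [10]. Schmitt and Lygeros [11] extended exactness to networks with controlled merges, using cumulative flows [12] and convex-monotone systems [13]. They call constant split ratios essential. As they observe, a rising ratio rewards delaying vehicles until more of them exit, an incentive that arises because the model does not track destinations.

Split ratios do change during a peak period. To our knowledge, it was not known how much variation the relaxation tolerates, how much it loses beyond that point, or whether another efficient method could avoid the loss. The closest hardness result, by Erera, Daganzo and Lovell [14], concerns a different problem: access control with origin-destination tables and no internal queues.

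For total time spent on a single freeway with unblocked on-ramps, our contributions are the following.

(i) The LP metering rates are optimal for the true model within an explicit factor $\Lambda_T$. This factor is one if and only if the growth condition (9) holds (Theorem 1).

(ii) Under (9), the smoothing of [5] gives a convex problem with an explicit error bound (Theorem 2).

(iii) For every fixed smooth piecewise polynomial profile of split ratios, the limit of $\Lambda_T$ is the asymptotic worst-case gap of the LP. Either the LP is exact on all instances with that profile, or improving on this limit is strongly NP-hard (Theorem 3).

Section II states the problem. Sections III and IV analyze the relaxed and the smoothed model. Section V proves the matching lower bound, Section VI gives examples, and Section VII concludes. Auxiliary lemmas are proved in the Appendix.

## II. Optimization Problem

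### A. Cell Transmission Model

The freeway has cells $i=1,\dots,I$, and time runs over $t=0,\dots,T$. Table I lists the notation. Units are vehicles, cells and time steps, and all data are rational.

TABLE I. VARIABLES AND PARAMETERS

| Symbol | Meaning |
|---|---|
| $x_{i,t}$, $\bar x_i$ | content and jam content of cell $i$ |
| $f_{i,t}$, $C_i$ | total outflow and capacity of cell $i$ |
| $v_i,w_i\in(0,1]$ | free-flow speed and backward wave speed |
| $\beta_{i,t}\in[0,1)$ | share of $f_{i,t}$ taking the off-ramp, for $i<I$ |
| $p_{i,t}=1-\beta_{i,t}$ | share that continues |
| $r_{i,t}$, $\bar r_i$ | on-ramp flow into cell $i$ and its bound |
| $d_{i,t}$, $q_{i,t}$, $\bar q_i$ | on-ramp demand, queue and storage |

Given a nonnegative initial state, the ramp metering problem is

$$\text{(RM)}\quad \min_r\ J(r)=\sum_{t=1}^T\sum_{i=1}^I (x_{i,t}+q_{i,t}), \tag{1}$$

$$x_{i,t+1}=x_{i,t}+p_{i-1,t}f_{i-1,t}-f_{i,t}+r_{i,t}, \tag{2}$$

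$$f_{i,t}=\min\Big\{v_ix_{i,t},\ C_i,\ \frac{C_{i+1}}{p_{i,t}},\ \frac{w_{i+1}(\bar x_{i+1}-x_{i+1,t})}{p_{i,t}}\Big\}, \tag{3}$$

$$q_{i,t+1}=q_{i,t}+d_{i,t}-r_{i,t},\quad 0\le q_{i,t}\le\bar q_i,\quad 0\le r_{i,t}\le\bar r_i. \tag{4}$$

Here $f_{0,t}=0$, and the last two terms of (3) are omitted for $i=I$. A ramp with $\bar q_i=0$ is unmetered. The mainline demand is such a ramp at cell 1. A control $r$ is *admissible* if it satisfies (4). As in [10]–[12], we assume throughout that the mainline can absorb the ramp flows.

*Assumption 1:* Admissible controls exist, and each of them keeps $x_{i,t}\le\bar x_i$ for all $i,t$.

All flows and contents are then nonnegative. We write $J^*$ for the optimal value.

### B. Existing Solution Methods

*1) Linear relaxation:* Problem LP replaces (3) by

$$0\le f_{i,t}\le\text{each term on the right of (3)}. \tag{5}$$

Its value satisfies $J^{LP}\le J^*$. The metering rates of an LP solution are admissible, so they can be applied to the true model (2)–(3).

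*2) Smoothing:* The method of [5] replaces each minimum of two numbers by

$$\phi_\epsilon(y,z)=\tfrac12\Big(y+z-\sqrt{(y-z)^2+\epsilon^2/4}\Big),\qquad \epsilon>0,$$

and applies a gradient-based solver.

## III. Relaxed Model

### A. The Factor $\Lambda_T$

The share of entrance traffic that reaches cell $i$ under the ratios of time $t$ is

$$\pi_{i,t}=\prod_{l<i}p_{l,t}. \tag{6}$$

Set $U_T=0$ and, for $t=T,\dots,1$,

$$c_{i,t}=\pi_{i,t-1}\Big(1+\frac{U_t}{\pi_{i,t}}\Big),\qquad U_{t-1}=\max_i c_{i,t}. \tag{7}$$

Informally, $U_t$ bounds the future cost of one additional vehicle at the entrance. Define

$$\Lambda_T=1+\max_{1\le t\le T}\ \max_{i\le k}\ \frac{c_{k,t}-c_{i,t}}{\pi_{i,t-1}}. \tag{8}$$

This number does not depend on demands, speeds, capacities or ramp bounds.

### B. Performance of the Relaxation

*Theorem 1:* Under Assumption 1, the metering rates $r$ of any optimal solution of Problem LP satisfy

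$$J^{LP}\le J^*\le J(r)\le\Lambda_TJ^{LP}.$$

Moreover, $\Lambda_T=1$ if and only if

$$(T-t)(\beta_{i,t}-\beta_{i,t-1})\le\beta_{i,t-1}\,\pi_{i+1,t}\qquad(i<I,\ 1\le t\le T). \tag{9}$$

*Proof:* Let $\tilde x$ be the LP trajectory, let $x$ be the true trajectory under $r$, and put $e_t=x_t-\tilde x_t$. For $e\in\mathbb R^I$, define

$$S_{k,t}(e)=\sum_{i\le k}\frac{e_i}{\pi_{i,t}},\qquad Z_t(e)=\max_{0\le k\le I}S_{k,t}(e)\ge0.$$

These sums adapt the cumulative coordinates of [12] to changing ratios. Lemma 2 followed by Lemma 1 (see Appendix) gives

$$\sum_ix_{i,t}+U_tZ_t(e_t)\le U_{t-1}Z_{t-1}(e_{t-1})+\Lambda_T\sum_i\tilde x_{i,t}. \tag{10}$$

Sum over $t=1,\dots,T$. The terms in $Z$ cancel because $e_0=0$ and $U_T=0$. The two trajectories have the same ramp queues and $\Lambda_T\ge1$, so $J(r)\le\Lambda_TJ^{LP}$.

By (8), $\Lambda_T=1$ exactly when $c_{i,t}$ is nonincreasing in $i$ for every $t$. If $U_t=T-t$, then

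$$\frac{c_{i,t}-c_{i+1,t}}{\pi_{i,t-1}}=\beta_{i,t-1}-\frac{(T-t)(\beta_{i,t}-\beta_{i,t-1})}{\pi_{i+1,t}}.$$

So monotonicity at time $t$ is equivalent to (9) at time $t$, and it implies $U_{t-1}=c_{1,t}=T-t+1$. Backward induction completes the proof. ∎

Condition (9) permits arbitrary decreases and sufficiently slow increases. The proof uses Assumption 1 only along the simulated trajectory $x$, where it is easy to check.

## IV. Smoothed Model

Let $J^\epsilon(r)$ be the cost (1) obtained when (3) is replaced by

$$f^\epsilon_{i,t}=\phi_\epsilon\Big(\phi_\epsilon(v_ix_{i,t},C_i),\ \frac{\phi_\epsilon\big(C_{i+1},w_{i+1}(\bar x_{i+1}-x_{i+1,t})\big)}{p_{i,t}}\Big), \tag{11}$$

with $f^\epsilon_{I,t}=\phi_\epsilon(v_Ix_{I,t},C_I)$. No bounds are imposed on the smoothed contents. Put $\pi_{\min}=\min_t\pi_{I,t}$.

*Theorem 2:* Under Assumption 1 and (9), $J^\epsilon$ is convex on the admissible polytope, and there

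$$0\le J^\epsilon(r)-J(r)\le\frac{\epsilon\,T(T+1)}{4\pi_{\min}}. \tag{12}$$

Hence every stationary point of $J^\epsilon$ on this polytope has true cost within the right side of (12) of $J^*$.

*Proof:* The function $\phi_\epsilon$ is concave, and its partial derivatives are nonnegative with sum one. Thus $f^\epsilon_{i,t}$ is concave in $x_t$. The numbers $a_i=\partial f^\epsilon_{i,t}/\partial x_{i,t}$ and $g_i=-\partial f^\epsilon_{i,t}/\partial x_{i+1,t}$ are nonnegative, and $a_i+p_{i,t}g_i\le1$. Set $g_0=g_I=0$, $p_{I,t}=0$ and $\beta_{I,t}=1$.

The co-state system is $\lambda_{i,T}=1$ and $\lambda_{i,t}=1+\mu_{i,t}$, where

$$\kappa_{i,t}=\lambda_{i,t+1}-p_{i,t}\lambda_{i+1,t+1},\qquad \mu_{i,t}=\lambda_{i,t+1}-a_i\kappa_{i,t}+g_{i-1}\kappa_{i-1,t}. \tag{13}$$

Adding terms $\Delta_{i,t}$ to the flows in the linearized dynamics changes the cost by $-\sum\kappa_{i,t}\Delta_{i,t}$. So $\kappa_{i,t}$ is the marginal cost of holding back.

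We claim that $\kappa_{i,t}\ge0$ for all $i$ and that $\lambda_{1,t+1}\le T-t$. This holds for $t=T-1$. If it holds for some $t\ge1$, then

$$\mu_{i,t}-p_{i,t}\mu_{i+1,t}=(1-a_i-p_{i,t}g_i)\kappa_{i,t}+g_{i-1}\kappa_{i-1,t}+p_{i,t}a_{i+1}\kappa_{i+1,t}\ge0. \tag{14}$$

Chaining these inequalities gives $0\le\pi_{i,t}\mu_{i,t}\le\mu_{1,t}\le T-t$. Therefore $\lambda_{1,t}\le T-t+1$ and, by (9),

$$\kappa_{i,t-1}=(\mu_{i,t}-p_{i,t}\mu_{i+1,t})+\beta_{i,t-1}-(\beta_{i,t}-\beta_{i,t-1})\mu_{i+1,t}\ge0. \tag{15}$$

This proves the claim.

Now move $r$ along a line, and let $\dot x$ be the derivative of the state. The second derivative of the state obeys the linearized dynamics with $\Delta_{i,t}=\dot x_t^\top\nabla^2f^\epsilon_{i,t}\,\dot x_t\le0$. The queues are affine in $r$. Hence the second derivative of $J^\epsilon$ is nonnegative.

For the derivative in $\epsilon$, take $\Delta_{i,t}=\partial_\epsilon f^\epsilon_{i,t}$. Since $-1/4\le\partial_\epsilon\phi_\epsilon\le0$, we have $0\le-\Delta_{i,t}\le\pi_{i,t}/(2\pi_{\min})$. Also $\sum_i\pi_{i,t}\kappa_{i,t}=\lambda_{1,t+1}\le T-t$. Thus $0\le\partial_\epsilon J^\epsilon\le T(T+1)/(4\pi_{\min})$. Integrating from $\epsilon=0$ gives (12). The last assertion follows because stationary points of a convex function are minimizers. ∎

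## V. The Approximation Threshold

### A. Main Result

A *profile* is a list $b=(b_1,\dots,b_m)$ of continuously differentiable functions $b_k:[0,1]\to[0,1)$ that are piecewise polynomial with rational coefficients and breakpoints. A *$b$-instance* is an instance of Problem RM that satisfies Assumption 1 and has $m$ off-ramps, the $k$th of which has split ratio $b_k(t/T)$. All other data are arbitrary.

For $0\le k\le m$, put $\Pi_k=\prod_{l\le k}(1-b_l)$ and $\gamma_k=-\Pi_k'/\Pi_k$. Let $u$ be the unique solution on $[0,1]$ of

$$-u'=\max_{0\le k\le m}h_k,\qquad h_k=\Pi_k+\gamma_ku,\qquad u(1)=0. \tag{16}$$

Since $h_0=1$, we have $u(s)\ge1-s$. Define

$$\Lambda(b)=\max_{0\le s\le1}\ \max_{0\le l\le k\le m}\frac{\Pi_k(s)+(\gamma_k(s)-\gamma_l(s))\,u(s)}{\Pi_l(s)}. \tag{17}$$

*Theorem 3:* Fix a profile $b$.

(i) On $b$-instances, $\Lambda_T\to\Lambda(b)$ as $T\to\infty$. Moreover, $\Lambda(b)=1$ if and only if

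$$(1-s)\,b_k'(s)\le b_k(s)\,\Pi_k(s)\qquad(1\le k\le m,\ 0\le s\le1). \tag{18}$$

In that case the LP metering rates are optimal for every $b$-instance.

(ii) Suppose that (18) fails, and let $1\le\alpha<\Lambda(b)$. Then some $b$-instances have $J^*>\alpha J^{LP}$. Furthermore, finding an admissible control with $J(r)\le\alpha J^*$ is strongly NP-hard on $b$-instances. Both statements hold with all $v_i=1$, with all $w_i$ equal to any fixed rational $w\in(0,1]$, and with $T$ above any fixed bound.

Part (i) follows from Theorem 1 and Lemma 3 (see Appendix). For part (ii), we build a freeway on which the meters can imitate holding-back exactly when a given graph has a large independent set.

### B. A Freeway of Tanks

Let $N$ be a large integer and let $1\le G\le N^2$. Constants in $O(\cdot)$ depend only on $b$, $w$ and $\alpha$. Put

$$H=N^4,\qquad B=N^{10},\qquad T=N^{21},\qquad p_*=\min_{k,s}(1-b_k(s)).$$

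The freeway consists of consecutive sections, called *tanks* $0,\dots,m+2$. Cells of tank $k$ have capacity $F_k=F_0+k$, where $F_0$ is the constant chosen in Lemma 4. Let

$$\bar x_s=4F_{m+2}/w,\qquad E=\lceil(2G+2)\bar x_s\rceil=O(N^2).$$

- Tank $m+1$ has a head cell of jam content $B-G\bar x_s$, followed by $G$ *small* cells of jam content $\bar x_s$. Each small cell has a metered ramp with rate bound at most $1/G$. There are no other metered ramps.
- Every other tank is one cell. Its jam content is $B$, except for tank 0, where it is $B+(F_0+1)T$.
- Off-ramp $k$ lies between tanks $k-1$ and $k$. The share passing into tank $k$ is $\hat p_{k,t}=1-b_k(t/T)$ for $1\le k\le m$, and $\hat p_{k,t}=1$ for $k>m$.
- The first cell of tank $k$ has an unmetered ramp with flow $F_k-\hat p_{k,t}F_{k-1}+\sigma_{k,t}\ge0$, where the middle term is absent for $k=0$. The *signals* $\sigma_{k,t}\in\{-1,0,1\}$ are part of the demand data and are zero unless specified.

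Initially the first cell of each tank holds $E$, each small cell holds $F_{m+1}$, and all queues are empty.

Let $X_{k,t}$ be the content of tank $k$ and $F_k-\delta_{k,t}$ its outflow. Let $\rho_t\in[0,1]$ be the total metered flow. With $\delta_{-1,t}=0$, equation (2) gives

$$X_{k,t+1}=X_{k,t}+\sigma_{k,t}+\delta_{k,t}-\hat p_{k,t}\delta_{k-1,t}+\mathbf 1_{k=m+1}\,\rho_t. \tag{19}$$

By Lemma 4, no control overfills a cell, and $\delta_{k,t}=0$ unless tank $k$ is nearly empty or tank $k+1$ is nearly full.

We use two signal patterns, with integer parameters $a,\theta\in[0,B/4]$. In each, $p$ is the passing share between the two tanks involved when the pattern starts.

- **Drop$(k,a)$** has three phases: $\sigma_{k+1}=1$ for $\lceil pa\rceil+2E$ steps (omitted if $k=m+2$), then $\sigma_k=-1$ for $a$ steps, then $\sigma_k=1$ for $E$ steps.
- **Lift$(k,\theta)$**, for $k\ge1$, has two phases: $\sigma_k=1$ for $B-\theta$ steps, then $\sigma_k=-1$ for $B-\theta-3E$ steps.

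Lemma 5 describes their effect on a tank $k$ holding $X$, up to errors $O(N^2)$. Drop removes $\min\{X,a\}$ and adds $p$ times this amount to tank $k+1$. Lift removes $(X-\theta)^+$ and, through spillback, adds $1/p$ times this amount to tank $k-1$.

We write Empty$(k)$ for Drop$(k,\lfloor B/4\rfloor)$. Discard$(a)$ means Drop$(m,a)$, Empty$(m+1)$, Empty$(m+2)$. The *load* of tank $k\le m$ at time $sT$ is $X_k/\Pi_k(s)$. Moving vehicles among tanks $0,\dots,m$ preserves load, up to the same errors.

### C. Proof of Theorem 3(ii)

*1) Constants:* Choose a rational $s_0\in(0,1)$ and indices $k_1<k_2$ such that the quotient in (17) exceeds $\alpha$ at $(s,l,k)=(s_0,k_1,k_2)$. Since $\Pi_{k_2}\le\Pi_{k_1}$, this forces $\gamma_{k_2}(s_0)>\gamma_{k_1}(s_0)$. For $s_1=s_0+\eta$, put

$$\chi=\frac{\Pi_{k_2}(s_0)}{\Pi_{k_2}(s_1)}-\frac{\Pi_{k_1}(s_0)}{\Pi_{k_1}(s_1)}=\eta\big(\gamma_{k_2}(s_0)-\gamma_{k_1}(s_0)\big)+o(\eta).$$

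Fix a small rational $\eta>0$ such that $s_1<1$, $\chi>0$ and

$$V_2:=\eta\,\Pi_{k_2}(s_0)+\chi\,(u(s_1)-\eta)>\alpha V_1,\qquad V_1:=\eta\,\Pi_{k_1}(s_0). \tag{20}$$

For $\eta'>0$, uniform continuity gives a step function $l:[s_1,1]\to\{0,\dots,m\}$, with rational breakpoints, such that $h_{l(s)}(s)\ge\max_kh_k(s)-\eta'$. Let $\xi'=\gamma_{l(s)}\xi$ with $\xi(s_1)=1$. Then $(u\xi)'\ge-(\Pi_{l(s)}+\eta')\xi$, and $\xi$ is bounded independently of $l$. Integrating, and fixing $\eta'$ small, gives

$$\int_{s_1}^1\Pi_{l(s)}(s)\,\xi(s)\,ds\ge u(s_1)-\eta. \tag{21}$$

*2) A packing problem:* Deciding whether a graph on vertices $1,\dots,N$ has an independent set of size $N_0$ is NP-complete [15]. Give vertex $i$ a block of items $3i-2,\,3i-1,\,3i$. Their sizes $\ell_n$ are $1,2,1$, and their profits $y_n$ are $N+2,\,2N+2,\,N+1$. The total profit is $P=N(4N+5)$.

A set of items is *feasible* if its total size in each of the following intervals is within budget:

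- each block, with budget 2;
- for each edge $i<i'$, the interval $[3i,3i'-2]$, with budget $2(i'-i)-1$.

Denote the intervals by $\mathcal I_j$ and their budgets by $A_j\le2N$, for $j=1,\dots,G$. Put $K=2N(N+1)+N_0$.

The profit of a set is $N+1$ times its size, plus the number of blocks whose first item it contains. So a feasible set of profit at least $K$ has size exactly 2 in every block, and takes both outer items in at least $N_0$ blocks. The edge constraints say that these blocks form an independent set. Conversely, an independent set of size $N_0$ gives a feasible set of profit exactly $K$.

*3) The demands:* Metered ramp $j$ has rate bound $\bar r=PH/B$ and storage $A_jPH$. For large $N$, $\bar r\le1/G$. The signals follow a fixed program, with times rounded up to integers. Lists of operations with an empty index range are omitted.

*Stage 1* starts at time $s_0T$. Wait $2NB$ steps. For $n=1,\dots,3N$, put $\theta_n=(G\ell_nP-y_n)H$ and perform

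$$\text{Empty}(m+1);\quad\text{wait }(\ell_n-1)B+\theta_n\text{ steps};\quad\text{Lift}(m+1,\theta_n).$$

Then wait $2NB$ steps. *Window* $n$ consists of the displayed wait and the first phase of the following Lift. It lasts $\ell_nB$ steps.

Ramp $j$ has demand $\bar r$ during Stage 1, except from the start of the first window of $\mathcal I_j$ to the end of its last. Its demand is zero at all other times, so $r=d$ is admissible. The total metered demand $D$ satisfies $4NGPH\le D=O(N^9)$. By the end of Stage 1, every admissible control has released at least

$$D_0=D-\sum_jA_jPH\ge H$$

vehicles from the metered ramps.

*Stage 2* follows immediately:

(a) Lift$(m,(K-1)H)$, then Lift$(k,0)$ for $k=m-1$ down to $k_1+1$;

(b) Lift$(m+2,0)$, then Lift$(m+1,0)$;

(c) wait $2NB$ steps, then Discard$(\lfloor D_0\rfloor-H)$;

(d) Lift$(k,0)$ for $k=m$ down to $k_2+1$.

*Stage 3* waits until time $s_1T$ and performs Empty$(k)$ for $k=k_1,\dots,m-1$. With $\hat H=H/\Pi_m(s_0)$, it ends with

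$$\text{Discard}\big(\lceil\hat H\,\Pi_m(s_1)\Pi_{k_1}(s_0)/\Pi_{k_1}(s_1)\rceil\big).$$

*Stage 4* moves the content of tank $m$ to tank $l(s_1)$, using Lift$(\cdot,0)$. At each breakpoint of $l$, it moves this content to the newly selected tank, using Lift$(\cdot,0)$ or Empty.

There are $O(N)$ operations, and only $O(1)$ of them cross an off-ramp. By induction, all contents between operations are $O(N^9)$, so Lemma 5 applies throughout. The accumulated error is $O(N^3)$, and all amounts below are stated up to this error.

Stages 1 and 2 and the later operations last $O(N^{11})$ steps in total. They cost $O(N^{21})$, and the drift of the split ratios during them is absorbed in the error. All these terms contribute $O(\hat HT/N)$ to $J$.

Let $R_n$ be the total metered release in window $n$. After Stage 1, tank $m$ holds

$$\Omega=\sum_n(R_n-\theta_n)^+.$$

Tanks $m$, $m+1$ and $m+2$ together hold the total metered release so far.

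*4) Yes-instances:* Take a feasible set $\mathcal S$ of profit $K$. Each ramp fills its queue during the first wait of Stage 1. While its demand is interrupted, it releases at rate $\bar r$ in the windows of $\mathcal S$, and nothing otherwise. Its queue suffices because $\mathcal S$ is feasible. It refills its queue during the last wait of Stage 1, and empties it during the wait in Stage 2(c). At all other times it releases its demand.

A window $n\in\mathcal S$ contributes $y_nH$ to $\Omega$. In any other window the ramp of the item's own block releases nothing, so $R_n\le\theta_n$. Thus $\Omega=KH$, and exactly $D_0$ vehicles are released before Stage 2(c).

Step (a) puts load $\hat H$ into tank $k_1$. After (b), tank $m$ holds $D_0-H$, and (c) removes this amount together with the former queues. So the system holds $\hat H\Pi_{k_1}(s_0)$ vehicles until time $s_1T$, when Stage 3 removes them. Hence

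$$J^*\le\big(V_1+O(1/N)\big)\hat HT. \tag{22}$$

*5) No-instances:* Take any admissible control and let $\mathcal S=\{n:R_n>\theta_n\}$. A ramp releases at most $\ell_nPH$ in window $n$. Hence $R_n-\theta_n\le y_nH$, and every ramp releases more than $(\ell_nP-y_n)H$ in each window $n\in\mathcal S$.

Ramp $j$ releases at most $A_jPH$ over the windows of $\mathcal I_j$. Since $\sum_ny_n=P$, it follows that

$$\sum_{n\in\mathcal S\cap\mathcal I_j}\ell_n<A_j+1.$$

By integrality, $\mathcal S$ is feasible. Therefore $\Omega\le(K-1)H$, and step (a) moves nothing.

After (b), tank $m$ holds at least $D_0$, and after (c) at least $H$. After (d), tank $k_2$ holds at least $\hat H\Pi_{k_2}(s_0)$ vehicles, and keeps them until time $s_1T$.

Stage 3 leaves load at least $\chi\hat H$ in tank $m$. While vehicles rest in tank $k$, their load changes at logarithmic rate $\gamma_k$. So at time $sT$ in Stage 4, outside the operations, tank $l(s)$ holds at least $\chi\hat H\,\xi(s)\Pi_{l(s)}(s)$ vehicles. By (21),

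$$J^*\ge\big(V_2-O(1/N)\big)\hat HT. \tag{23}$$

The instance has polynomial size, and all its numerators and denominators are polynomial in $N$. The cost of a rational control can be evaluated in polynomial time. By (20), (22) and (23), an $\alpha$-approximate control decides the independent set problem for all large $N$. This proves strong NP-hardness.

*6) The relaxation gap:* Set all metered demands to zero and let $a=\lceil\hat H\Pi_{k_1}(s_0)\rceil$. Replace Stages 1 and 2 by $a$ steps of $\sigma_{k_1}=1$, then Drop$(k_1,a)$, then Empty$(k)$ for $k=k_1+1,\dots,k_2-1$. The only admissible control puts load $\hat H$ into tank $k_2$, so (23) holds.

The LP may instead reduce the outflow of tank $k_1$ to $F_{k_1}-1$ during the second phase of this Drop, and follow (3) otherwise. By (19), tank $k_1$ then keeps its load, and tank $k_1+1$ changes by only $O(E)$. The proof of Lemma 4 is unaffected, because this cell has $\nu_i\ge1$. The rest of the trajectory is as in a yes-instance, so $J^{LP}$ obeys the bound in (22). Thus $J^*>\alpha J^{LP}$ for large $N$. ∎

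## VI. Examples

### A. Example 1

Consider one off-ramp whose split ratio rises linearly from $\beta_0$ to $\beta_1$. Write $p(s)=1-b_1(s)$. With $u=1-s$, we have $h_1=p+1-p(1)/p$, which is at most one exactly when $p\le\sqrt{p(1)}$. At earlier times (16) gives $(u/p)'=-1$, and so $h_1=1+2(p-\sqrt{p(1)})$. Therefore

$$\Lambda(b)=1+2\big(1-\beta_0-\sqrt{1-\beta_1}\big)^+.$$

A rise from 10% to 19% leaves the LP exact. For a rise from 10% to 30%, the asymptotic guarantee is $2.8-2\sqrt{0.7}\approx1.127$, and improving on it is NP-hard.

### B. Example 2

The Kwinana Freeway study in [5] has four off-ramps and a prediction horizon of 33 steps of 15 s. It prescribes off-ramp flows. Suppose instead that these are described by split ratios of at most 0.15, and that total time spent is minimized under Assumption 1.

Then $\pi_{i,t}\ge0.85^4>0.52$. Condition (9) holds whenever each ratio grows by at most 1.6% of its value per step, which allows it to double in eleven minutes. In that case the LP solves each prediction problem exactly, and Theorem 2 applies to its smoothed version.

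## VII. Conclusion

For total time spent on a single freeway with unblocked on-ramps, the split ratios alone determine the asymptotic worst-case price of holding-back. Under the growth condition (18), the relaxation is exact and smoothing gives a convex problem. When the condition fails, the relaxation loses the factor $\Lambda(b)$ in the worst case, and no polynomial-time method guarantees less unless P = NP.

The lower bound uses many on-ramps, designed demands, and cells whose storage is large relative to their capacity. It does not exclude better performance on typical data or on restricted geometries. Capacity drop, blocked on-ramps and split ratios determined by vehicle destinations are not covered.

## Appendix

Lemmas 1 and 2 use the notation of Section III. The remaining lemmas use that of Section V.

*Lemma 1:* For $0\le t<T$, $Z_t(e_{t+1})\le Z_t(e_t)$.

*Proof:* Write $S_k=S_{k,t}(e_t)$, and let $\tilde f$ be the LP flows. For $k\ge1$, telescoping (2) gives

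$$S_{k,t}(e_{t+1})=S_k+(\tilde f_{k,t}-f_{k,t})/\pi_{k,t}.$$

Compare $\tilde f_{k,t}$ with the term attaining the minimum in (3). For the free-flow term, the right side is at most $(1-v_k)S_k+v_kS_{k-1}$. For a capacity term, it is at most $S_k$. For the last term, it is at most $(1-w_{k+1})S_k+w_{k+1}S_{k+1}$. Each bound is at most $Z_t(e_t)$. ∎

*Lemma 2:* If $x,\tilde x\ge0$, $e=x-\tilde x$ and $1\le t\le T$, then

$$\sum_ix_i+U_tZ_t(e)\le U_{t-1}Z_{t-1}(e)+\Lambda_T\sum_i\tilde x_i.$$

*Proof:* Let $k$ attain $Z_t(e)$. Then $\sum_{k<i\le j}e_i/\pi_{i,t}\le0$ for every $j>k$. Since $\pi_{i,t}$ is positive and nonincreasing in $i$, summation by parts gives $\sum_{i>k}x_i\le\sum_{i>k}\tilde x_i$.

For the other cells, put $M_i=\max_{j\ge i}c_{j,t}$. Using $-e_i\le\tilde x_i$, we obtain

$$\sum_{i\le k}x_i+U_tZ_t(e)=\sum_{i\le k}\Big(\tilde x_i+\frac{c_{i,t}e_i}{\pi_{i,t-1}}\Big)\le\sum_{i\le k}\frac{M_ie_i}{\pi_{i,t-1}}+\sum_{i\le k}\Big(1+\frac{M_i-c_{i,t}}{\pi_{i,t-1}}\Big)\tilde x_i.$$

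The $M_i$ are positive and nonincreasing, with $M_1=U_{t-1}$. By summation by parts, the first sum on the right is at most $U_{t-1}Z_{t-1}(e)$. The coefficients in the second are at most $\Lambda_T$. ∎

*Lemma 3:* On $b$-instances, $\Lambda_T\to\Lambda(b)$. Condition (18) is equivalent to $\Lambda(b)=1$, and it implies (9) for every $T$.

*Proof:* Let cell $i$ lie after exactly $k$ off-ramps, and put $s=t/T$. Uniformly in $t$,

$$c_{i,t}=U_t+\Pi_k(s)+\gamma_k(s)\,U_t/T+o(1)(1+U_t/T).$$

So (7) is a consistent Euler scheme for (16), whose right side is Lipschitz in $u$. Hence $U_t/T-u(t/T)\to0$ uniformly, and (8) converges to $1+\max_{s,\,l\le k}(h_k-h_l)/\Pi_l=\Lambda(b)$.

This limit is one exactly when $h_k$ is nonincreasing in $k$ for all $s$. We have

$$h_{k-1}-h_k=(b_k\Pi_k-ub_k')/(1-b_k).$$

Monotonicity forces $u=1-s$ and hence (18). Conversely, under (18) the function $1-s$ solves (16), and monotonicity follows.

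Assume (18) and let $\psi_k(s)=s+(1-s)/\Pi_k(s)$. Then $\psi_k'=(h_k-1)/\Pi_k\le0$. Fix $\tau=t/T$ and define

$$\Phi(s)=\psi_{k-1}(\tau)-s-(1-b_k(s))(\psi_k(\tau)-s).$$

For $s\le\tau$ we have $0\le\psi_k(\tau)-s\le(1-s)/\Pi_k(s)$. Thus $\Phi'=-b_k+b_k'(\psi_k(\tau)-s)\le0$ by (18). Since $\Phi(\tau)=0$, we get $\Phi(\tau-1/T)\ge0$. This is (9) at off-ramp $k$. ∎

*Lemma 4:* There is an integer $F_0$, depending only on $b$, such that the following hold for large $N$, all signals and all admissible controls. No cell exceeds its jam content. Moreover, $0\le\delta_{k,t}\le E$, and $\delta_{k,t}=0$ whenever $X_{k,t}\ge E$ and, if $k<m+2$, $X_{k+1,t}\le B-E$.

*Proof:* Set $\nu_I=0$. For $i\ge2$, let $\nu_{i-1}=\nu_i+1/G$ if cell $i$ is small, and $\nu_{i-1}=(\nu_i+2)/p_*$ otherwise. The largest value $\nu_1$ does not depend on $G$. Take $F_0=\lceil\nu_1\rceil$.

Cell 1 cannot fill within $T$ steps. For $i\ge2$, we prove by induction on $t$ that

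$$z_{i,t}:=w(\bar x_i-x_{i,t})\ge p_{i-1,t}(C_{i-1}-\nu_{i-1}). \tag{24}$$

This holds initially. If it holds at time $t$, then $f_{i,t}\ge\min\{x_{i,t},C_i-\nu_i\}\ge0$ for every cell. Write $p=p_{i-1,t}$. The ramp flow satisfies $r_{i,t}\le C_i-pC_{i-1}+\omega_i$, where $\omega_i=1/G$ for small cells and $\omega_i=1$ otherwise.

If $x_{i,t}<C_i$, then $x_{i,t+1}\le2C_i+1$. Hence $z_{i,t+1}\ge F_{m+2}$, which suffices. Otherwise,

$$z_{i,t+1}\ge(1-w)z_{i,t}+w(C_i-\nu_i-r_{i,t})\ge p(C_{i-1}-\nu_{i-1})+w(p\nu_{i-1}-\nu_i-\omega_i).$$

For a small cell, $p=1$ at all times and the last term is zero. For any other cell the last term is at least $w$, which covers the $O(1/T)$ change in the right side of (24). This proves (24), and hence the jam bound and $0\le\delta_{k,t}\le F_k\le E$.

If $X_{k+1,t}\le B-E$, the first cell of tank $k+1$ has room at least $\bar x_s$, so it does not restrict the outflow of tank $k$. It remains to show that $X_{k,t}\ge E$ puts at least $F_k$ in the last cell of tank $k$. Only $k=m+1$ needs an argument. Write $F=F_{m+1}$.

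Suppose that a cell of this tank, other than the last, holds at least $F$. Then the next cell holds at least $F$ one step later. Indeed, either it receives $F$, or it already holds more than $\bar x_s-F/w\ge2F$.

If $X_{m+1,t}\ge E$, the head holds at least $(G+2)\bar x_s$. It gains at most $\bar x_s$ per step, so for $t\ge G$ it held at least $F$ at time $t-G$. Propagating for $G$ steps proves the claim. For $t<G$, propagate from the initial contents of the small cells. ∎

*Lemma 5:* Let $N$ be large and let the total metered demand be $O(N^9)$. Suppose that every tank starts with content in $[E,\,p_*B/4]$. Apart from metered releases, which are added to tank $m+1$, the following hold.

(i) Waiting changes no tank content.

(ii) Drop$(k,a)$ removes $\min\{X,a\}+O(E)$ from tank $k$. It adds $p\min\{X,a\}+O(E)$ to tank $k+1$, if that tank exists.

(iii) Lift$(k,\theta)$ removes $(X-\theta)^++O(E)$ from tank $k$. It adds $(X-\theta)^+/p+O(E)$ to tank $k-1$.

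Other tanks are unchanged, and every tank ends with at least $E$. Here $X$ is the starting content of tank $k$. For $k=m+1$, it also includes the metered releases up to the end of the second phase of Drop, or of the first phase of Lift.

*Proof:* Part (i) follows from (19) and Lemma 4.

For the other parts we use an approximate form of Skorokhod's reflection formula [16]. Suppose that $W_t=Y_t+L_t\ge0$ and $L_0=0$. Suppose also that the increments of $L$ lie in $[0,E]$ and vanish when $W_t\ge E$. Then

$$\max_{\tau\le t}(-Y_\tau)^+\le L_t\le\max_{\tau\le t}(2E-Y_\tau)^+. \tag{25}$$

The lower bound follows from $W\ge0$. The upper bound follows by considering the last increase of $L$.

Each operation lasts $O(B)$ steps. Replacing the varying passing share by $p$ therefore changes the transferred amounts by $O(B^2/T)=o(1)$.

*Drop:* As long as $X_k\le B-E$ and the other tanks lie in $[E,B-E]$, only $\delta_k$ can be nonzero. Apply (25) with $W=X_k$ and $L=\sum\delta_k$. By (19), $Y$ is the starting content plus the accumulated signals and releases.

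Since $\rho_t\le1$, $Y$ is nonincreasing in the second phase, at whose end it equals $X-a$. It is nondecreasing in the other phases. Thus $L\le a+E$ throughout, and finally $L=(a-X)^++O(E)$.

Tank $k+1$ loses at most $p(a+E)+o(1)$, all after the first phase, so it never falls below its starting content. Both tanks stay below $B/2+O(N^9)$. The assumed bounds therefore persist by induction, and (19) gives (ii). The third phase raises $X_k$ to at least $E$.

*Lift:* As long as $X_k\ge E$ and the other tanks lie in $[E,B-E]$, only $\delta_{k-1}$ can be nonzero. Apply (25) with $W=B-X_k$ and $L=\sum\hat p_k\delta_{k-1}$.

Now $Y$ decreases to $\theta-X$ in the first phase and is nondecreasing in the second. Thus $L\le(X-\theta)^++2E$ throughout, and finally $L\ge(X-\theta)^+$.

In the first phase, (25) gives $X_k\ge\min\{B-Y,\,B-2E\}\ge E$. In the second, $B-Y\ge X+3E$, so again $X_k\ge E$. Tank $k-1$ gains $L/p+o(1)$ and stays below $B/2+O(N^9)$. The assumed bounds persist, and (19) gives (iii). ∎

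## References

[1] C. F. Daganzo, "The cell transmission model: A dynamic representation of highway traffic consistent with the hydrodynamic theory," *Transp. Res. B*, vol. 28, no. 4, pp. 269–287, 1994.

[2] C. F. Daganzo, "The cell transmission model, Part II: Network traffic," *Transp. Res. B*, vol. 29, no. 2, pp. 79–93, 1995.

[3] A. K. Ziliaskopoulos, "A linear programming model for the single destination system optimum dynamic traffic assignment problem," *Transp. Sci.*, vol. 34, no. 1, pp. 37–49, 2000.

[4] R. Mohebifard and A. Hajbabaie, "Dynamic traffic metering in urban street networks: Formulation and solution algorithm," *Transp. Res. C*, vol. 93, pp. 161–178, 2018.

[5] C. Gu, C. Wu, K. L. Teo, Y. Wu, and S. Wang, "A smoothing method for ramp metering," *IEEE Trans. Intell. Transp. Syst.*, 2022, doi: 10.1109/TITS.2021.3123815.

[6] A. Muralidharan and R. Horowitz, "Optimal control of freeway networks based on the link node cell transmission model," in *Proc. Amer. Control Conf.*, 2012, pp. 5769–5774.

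[7] G. Como, E. Lovisari, and K. Savla, "Convexity and robustness of dynamic traffic assignment and freeway network control," *Transp. Res. B*, vol. 91, pp. 446–465, 2016.

[8] D. Sipione, G. Como, and G. Nilsson, "On convexity of optimal multi-commodity freeway network control," arXiv:2512.19827, 2025.

[9] G. Gomes and R. Horowitz, "Globally optimal solutions to the on-ramp metering problem, Parts I and II," in *Proc. IEEE Conf. Intell. Transp. Syst.*, 2004.

[10] G. Gomes and R. Horowitz, "Optimal freeway ramp metering using the asymmetric cell transmission model," *Transp. Res. C*, vol. 14, no. 4, pp. 244–262, 2006.

[11] M. Schmitt and J. Lygeros, "An exact convex relaxation of the freeway network control problem with controlled merging junctions," *Transp. Res. B*, vol. 114, pp. 1–25, 2018.

[12] M. Schmitt, C. Ramesh, and J. Lygeros, "Sufficient optimality conditions for distributed, non-predictive ramp metering in the monotonic cell transmission model," *Transp. Res. B*, vol. 105, pp. 401–422, 2017.

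[13] A. Rantzer and B. Bernhardsson, "Control of convex-monotone systems," in *Proc. IEEE Conf. Decis. Control*, 2014.

[14] A. L. Erera, C. F. Daganzo, and D. J. Lovell, "The access-control problem on capacitated FIFO networks with unique O-D paths is hard," *Oper. Res.*, vol. 50, no. 4, pp. 736–743, 2002.

[15] M. R. Garey and D. S. Johnson, *Computers and Intractability*. San Francisco, CA, USA: Freeman, 1979.

[16] A. V. Skorokhod, "Stochastic equations for diffusion processes in a bounded region," *Theory Probab. Appl.*, vol. 6, no. 3, pp. 264–274, 1961.
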